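# Replication and reliability under repeated model change

Claude

*Autonomous unpublished manuscript*

**Abstract** Consistent methods can be slow to notice that the world has changed, and Kummerfeld and Danks have shown that this is generally unavoidable. We ask which questions science can nonetheless keep answering correctly when the changes never stop. We assume independent observations, countably many possible answers, and changes that do not respond to the data. For a broad class of frameworks, including those of discrete and Gaussian causal discovery, we prove that a question can be tracked through repeated change exactly when it can be learned in a stable world, provided that each model lasts for at least two consecutive observations. A single consistent method, told nothing about the timing, number, or size of the changes, errs on an expected fraction $O(\epsilon\log(e/\epsilon))$ of occasions. Here $\epsilon$ is the fraction of occasions that fall within a model-specific grace period after a model takes effect. This rate is optimal whenever two models with different answers have finite relative entropy. If a model may last for just one observation, or if changes may respond to the data, then no method can track even whether a coin is fair.

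## 1 Introduction

Theories of reliable inquiry tell us a great deal about what can be learned from a fixed source of data. Many important questions turn out to be answerable only in the limit. We can discover whether a coin is fair, or whether two variables are causally connected, but the weaker the bias or the connection, the longer we must wait. Such methods are routinely used in economics, ecology, and other fields where nobody expects the source of data to remain fixed. It is unclear what a limiting guarantee is worth if the model keeps changing before the limit arrives.

Kummerfeld and Danks (2014) made one part of this worry precise. Roughly, they call an estimator *diligent* if it has a fixed chance of recovering from a change within a delay that does not depend on how long the old model held. They prove that no estimator is both consistent and diligent if one possible model is absolutely continuous with respect to another. They also observe that any response to model change must assume that the world does not change too much or too often. Two problems are left open. How much regularity must we assume? And given that regularity, which questions can we keep answering, and at what cost?

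We address both problems for independent observations, questions with countably many answers, and changes that do not respond to the data. Changes must of course be infrequent on average. Beyond that, it suffices that each observation be *replicated*: the observation just before it or just after it comes from the same model, though we need not know which. Under this assumption, every learnable question in a regular framework (Sect. 5.1) can be tracked. So can every question that is learnable from finite-precision measurements. Each of these assumptions about replication, feedback, and regularity is needed, in the sense that the conclusion can fail without it.

We first say what it is to track a question (Sect. 2), and show why even rare changes can make this impossible (Sect. 3). We then explain what earlier work does and does not settle (Sect. 4), before presenting the method and the theorems (Sect. 5). The proofs are in the appendices.

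## 2 Questions in a changing world

A *framework* $\mathbf F$ is a set of probability distributions, or models. A *question* $q$ assigns to each model one of countably many answers. It is *learnable* if some method is consistent for it: given independent data from any fixed $P\in\mathbf F$, the probability of outputting $q(P)$ tends to 1.

A *world* is a sequence of models $P_1,P_2,\ldots$, fixed in advance. The observations are independent, and the one at time $t$ is drawn from $P_t$. A *regime* is a maximal interval during which the model is constant. An *$r$-world* is a world in which every regime lasts for at least $r$ observations. Thus every world is a 1-world, and the 2-worlds are those in which each observation is replicated. A method errs at time $t$ if it does not output $q(P_t)$. We write $E_T$ for its number of errors through time $T$.

No method can be expected to identify a model as soon as it appears, and some models take much longer to identify than others. We therefore allow each model $P$ a finite *grace period* $\kappa(P)$. Let $K_T$ count the times $t\le T$ that are among the first $\kappa(P_t)$ times of their regime. The ratio $K_T/T$ measures how unsettled the world has been. A method *tracks* $q$ in $r$-worlds if, for some choice of grace periods, its expected fraction of errors is small in every $r$-world in which $K_T/T$ is small. We then call $q$ *$r$-trackable*.

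The grace period depends only on the model. It cannot depend on the preceding model, on how long that model lasted, or on the date. In this respect tracking resembles diligence. It is more forgiving because it concerns the total number of errors, and does not require that they occur during the grace periods. For example, if an $r$-world moves among finitely many models with a frequency that tends to zero, however slowly, then a tracking method's expected fraction of errors must also tend to zero.

## 3 Change that passes for stability

One might expect to track any learnable question by applying a consistent method to a window of recent data. But no fixed window is long enough for all models. To discover a slight bias, a method must be willing to pool a very long run of observations. It must then distinguish a long run from one slightly biased coin from a succession of regimes whose average is slightly biased.

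### 3.1 Isolated observations

Suppose that a fair coin is replaced, on a random one toss in a million, by a coin that lands heads nine times in ten. Changes are extremely rare, and the correct answer is nearly always "fair." Yet the data have *exactly* the distribution of independent tosses of one slightly biased coin. A consistent method must eventually say "biased," and so be wrong nearly all the time. Making the replacements rarer only postpones this outcome.

The example depends on the replacements being isolated. If the second coin always stays for two tosses, then neighboring outcomes are correlated, and the correlation can expose the change. Our positive result shows that replication always supplies enough evidence of this kind.

### 3.2 Feedback

Now suppose that changes can respond to the observed outcomes, as when economic agents react to published statistics. A correlation produced by one regime can then be cancelled by adjusting the duration of others. We show in Appendix 4 that this can be done for any prescribed minimum duration $r$. A coin can be fair nearly always, remain in each regime for at least $r$ tosses, and still be practically indistinguishable from a fixed biased coin.

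## 4 Earlier accounts of reliable inquiry

Learnability in a stable world is well understood. Following Cover (1973), Dembo and Peres (1994) showed that two hypotheses can be distinguished in the limit if they lie in disjoint countable unions of weakly closed sets. They proved the converse under an integrability assumption. Genin and Kelly (2017) developed this into an account of statistical inquiry, and Boeken et al. (2026) showed that the corresponding criterion is exact for finite-precision measurements. Appendix 2 adapts arguments from this tradition. These results all concern one fixed distribution.

Sequential change detection studies the delay after a single change (Lorden 1971; Lai 1998). Ramdas (2026) characterizes the pairs of classes for which a change from the first to the second can be detected, and shows that statistics of two observations suffice in important cases. His setting has identically distributed data before the change, so the difficulty of Sect. 3 does not arise.

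Repeated change has mainly been studied for prediction and decision problems (Herbster and Warmuth 1998; Daniely et al. 2015; Wei and Luo 2021). In those problems the learner receives losses or rewards, whereas a scientist is never told whether her causal graph was right. Closer to our setting, Gafni et al. (2026) track a mean through $S$ regimes without assumptions about their spacing. They obtain squared error of order $S\log T$, and a lower bound of order $S\log(T/S)$. Squared error, however, hardly distinguishes a fair coin from a slightly biased one. For causal structure, Kummerfeld and Danks (2013) give an online algorithm, and Rabel and Runge (2025) study discovery with unobserved regimes, including an obstruction based on mixtures. We know of no earlier result that identifies which questions can be tracked.

Several of our tools have precedents. Our test for hidden change uses a Hilbert-space version of the variance estimator of Hao et al. (2021), which is unbiased when regimes have length at least two and which builds on Müller and Stadtmüller (1999). Garg et al. (2023) found a divide between one and two samples per source when testing an *average* of distributions with known sources. The example of Sect. 3.1 is a use of Huber's (1964) contamination model. Our rule for choosing a confidence level is an online relative of Lepskii's (1990) method.

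## 5 A general method for tracking

We compare models by the expectations they assign to a countable list of bounded observable quantities. This gives a distance $\rho$ (Appendix 1). A *margin* for $q$ is a function $\gamma:\mathbf F\to(0,1]$ such that

$$q(P)\ne q(Q)\quad\Longrightarrow\quad \rho(P,Q)\ge\min\{\gamma(P),\gamma(Q)\}.$$

Models with different answers can still be arbitrarily close. The fair coin can have margin 1, for instance, provided that each biased coin has margin at most its distance from the fair one. We assume no positive lower bound on the margins of the models that occur.

Given a margin, our method has three parts:

1. *Audit* recent blocks of data of many different lengths. For each, estimate both the average model and the spread of the actual models around that average.
2. *Refine* the estimate by moving to longer blocks, as long as they have small spread and agree with the shorter ones. Report the answer of a model with nearly the widest margin among those that fit.
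3. *Calibrate* by running this procedure at many confidence levels, and limiting how often slower, more cautious versions may overrule faster ones.

Replication makes the first step possible without locating a single change. In the second step, a long block can overturn the verdict of a shorter one only if all the models that fit one of the two blocks have narrow margins. The audit then certifies that such models really did govern most of that block. Those models have long grace periods, which pay for the errors that they subsequently cause. The third step removes any need to know how unsettled the world is.

**Theorem 1** *Let $q$ have margin $\gamma$, and set $\kappa(P)=\lceil\gamma(P)^{-4}\log(e/\gamma(P))\rceil$. There is a method such that, in every 2-world,*

$$E_T\le C\,K_T\log\frac{eT}{K_T}+Z\qquad\text{for all }T,$$

*where $C$ is an absolute constant and $Z\ge0$ is a random variable with $\mathbb EZ\le C$. In every 2-world with finitely many changes, the method almost surely errs only finitely often.*

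In particular, the method is consistent, and it tracks $q$ in 2-worlds. Since $x\log(e/x)\le\eta+x\log(1/\eta)$, it also satisfies

$$\mathbb EE_T\le 2C\eta T+2C\log(1/\eta)K_T$$

for all $\eta\in(0,1)$ at once. Once we tolerate any positive background rate of error, each new model therefore costs a bounded number of further errors, however long the preceding stability. This much of diligence is compatible with consistency.

### 5.1 Learning versus tracking

Call a framework *regular* if it is a countable union of sets that are totally bounded in total variation. Any family that varies continuously in total variation over a $\sigma$-compact parameter space is regular, as is any subset or countable union of such families. Following Boeken et al. (2026), a method on a metric sample space has *finite precision* if the samples of each size that yield any given answer form an open set. Such a method may suspend judgment elsewhere.

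**Theorem 2** *(a) In a regular framework, or on a countable sample space, the following are equivalent: $q$ is learnable; $q$ has a margin; $q$ is 2-trackable; $q$ is $r$-trackable for some $r$.*

*(b) In any framework of Borel distributions on a separable metric space, every question that is learnable by a finite-precision method has a margin, and so is 2-trackable.*

Consider causal discovery with finitely many variables that are either finite-valued or jointly nondegenerate Gaussian. The framework consists of the distributions that are Markov and faithful to some directed acyclic graph, and the question asks for the graph's Markov equivalence class. This framework is regular. The question is learnable (Spirtes et al. 2000), though not uniformly so (Robins et al. 2003). Hence causal structure can be tracked in 2-worlds at the rate given by Theorem 1. We need no lower bound on the strength of a causal connection or the size of a change, and the regimes need not lengthen over time.

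### 5.2 The limits of tracking

The next theorem shows what happens without replication, with feedback, and without regularity. A *reactive* world is one in which $P_t$ may depend on the earlier observations and on independent chance events.

**Theorem 3** *(a) In a convex framework, only constant questions are 1-trackable. If the sample space is finite and $\mathbf F$ lies in the relative interior of its convex hull, then $q$ is 1-trackable if and only if it is locally constant.*

*(b) In the framework of all coins, there is no $r$ for which any method tracks whether the coin is fair in reactive $r$-worlds.*

*(c) On a compact metric sample space, there is a framework with a learnable question that is not $r$-trackable for any $r$.*

The strictly positive distributions of two binary variables form a regular, convex framework. So the question of whether those variables are dependent is 2-trackable but not 1-trackable.

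Finally, neither the logarithm in the error bound nor the fourth power in the grace period can be improved in general.

**Theorem 4** *(a) Suppose that $q(P)\ne q(Q)$ and that the relative entropy $\mathrm{KL}(Q\|P)$ is finite. Fix $r$ and $\kappa$. There is $c>0$ such that, for all sufficiently small $\epsilon$ and every method, some $r$-world has $K_T\le\epsilon T$ and $\mathbb EE_T\ge cT\epsilon\log(1/\epsilon)$ for arbitrarily large $T$.*

*(b) There is a question about a coin, with margin $\gamma$, with the following property. If any method tracks it in $r$-worlds with grace periods $\kappa$, then $\kappa(R_n)\ge c\gamma(R_n)^{-4}$ for some $c>0$ and some models $R_n$ with $\gamma(R_n)\to0$.*

About $\gamma^{-2}$ tosses suffice to measure a fixed coin to within $\gamma$. Part (b) reflects the further cost of checking that the coin *was* fixed.

## 6 Conclusion

The incompatibility of consistency and diligence might suggest that ongoing change greatly narrows what science can know. For independent observations in a regular framework, it does not narrow it at all, as long as changes are infrequent on average, observations are replicated, and the changes do not respond to the data. Every learnable question can then be tracked by a consistent method, with a logarithmic overhead. Without replication, or with feedback, even the fairness of a coin is beyond reach.

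Our method establishes what is possible in principle. Its constants are large, and we have not addressed the computational cost of searching a framework. We also leave open whether the logarithm in the grace period is needed, and what replaces replication when observations within a regime are dependent.

## Appendix 1: Notation

Let $\mathbf F$ be a set of distributions on a measurable space $\mathcal X$, and let $q:\mathbf F\to\mathbb N$. A method $M$ is a sequence of measurable maps $M_t:\mathcal X^t\to\mathbb N\cup\{?\}$. The output "?" counts as an error. Logarithms are natural, $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$, and $C$ denotes an absolute constant whose value may change.

Let $\kappa:\mathbf F\to\{1,2,\ldots\}$. If the $i$th regime has model $Q_i$ and occupies $L_i$ of the first $T$ times, then

$$K_T=\sum_i\min\{L_i,\kappa(Q_i)\}.$$

Thus $K_T$ is nondecreasing and $1\le K_T\le T$. Splitting regimes into smaller intervals can only increase this sum.

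**Definition** The pair $(M,\kappa)$ *tracks* $q$ in $r$-worlds if for every $\eta>0$ there is $\epsilon>0$ such that, for every $r$-world and every $T$,

$$K_T\le\epsilon T\quad\Longrightarrow\quad\mathbb EE_T\le\eta T.$$

For reactive worlds, the condition on the left is required to hold almost surely.

**Definition** An *instrument* is a sequence of measurable functions $g_i:\mathcal X\to[0,1]$, $i\ge1$. It determines

$$\Phi(x)=(2^{-i/2}g_i(x))_{i\ge1},\qquad \mu(P)=\mathbb E_P\Phi,\qquad \rho(P,Q)=\|\mu(P)-\mu(Q)\|,$$

with the norm of the Hilbert space of square-summable sequences. A question *has a margin* if it has one for some instrument.

Note that $\langle\Phi(x),\Phi(y)\rangle\in[0,1]$ and $\|\Phi(x)-\Phi(y)\|\le1$. The *rank* of $P$ is the least integer $k\ge0$ with $2^{-k}\le\gamma(P)$.

We use McDiarmid's (1989) inequality. If $f$ is a function of $n$ independent variables, and altering any one of them alters $f$ by at most $b$, then $\Pr(f-\mathbb Ef\ge y)\le\exp(-2y^2/(nb^2))$.

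## Appendix 2: Lemma: learnability ⇒ margin

**Lemma 1** *If $q$ is learnable in a regular framework, or is learnable by a finite-precision method on a separable metric space, then $q$ has a margin.*

*Proof* Let $M$ be the consistent method. In the regular case, write $\mathbf F$ as an increasing union of totally bounded sets $G_m$. Choose a finite $1/(24m)$-net in each $G_m$, and for each pair of points in that net choose an event attaining their total variation distance. The indicators of these countably many events form our instrument. Put

$$H_m=\{P\in G_m: P^n(M_n=q(P))\ge 2/3\text{ for all }n\ge m\}.$$

These sets increase to $\mathbf F$. If $P,Q\in H_m$ have different answers, then $\mathrm{TV}(P^m,Q^m)\ge1/3$, so $\mathrm{TV}(P,Q)\ge1/(3m)$. One of the finitely many events $B$ chosen for $G_m$ therefore satisfies

$$|P(B)-Q(B)|\ge\frac1{3m}-\frac4{24m}=\frac1{6m}.$$

Hence $\rho(P,Q)\ge c_m$ for constants $c_m\in(0,1]$, which we may take to be decreasing. Set $\gamma(P)=c_m$ for the least $m$ with $P\in H_m$. This is a margin.

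In the finite-precision case, choose an instrument for which $\rho$ metrizes weak convergence. Such an instrument exists on every separable metric space (Parthasarathy 1967, Sect. II.6). Consider the sets

$$\{P\in\mathbf F:P^n(M_n\in\mathbb N\setminus\{a\})\le1/2\text{ for all }n\ge N\},\qquad a,N\in\mathbb N.$$

Each is closed in $\mathbf F$, because $P\mapsto P^n$ is weakly continuous and the probability of an open set is lower semicontinuous. By consistency, these sets cover $\mathbf F$, and $q=a$ on the set indexed by $(a,N)$.

Enumerate them as $S_1,S_2,\ldots$. If $S_i$ is the first to contain $P$, let $\gamma(P)$ be the smaller of 1 and the distance from $P$ to $S_1\cup\dots\cup S_{i-1}$, with $\gamma(P)=1$ if that union is empty. Then $\gamma(P)>0$. Two models with different answers have different first indices, and the one with the larger index has margin at most their distance. □

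*Proof of Theorem 2* On a countable space with the discrete metric, every method has finite precision. So in all the stated cases Lemma 1 supplies a margin, and Theorem 1, proved below, supplies 2-trackability.

Conversely, suppose that $M$ tracks $q$ in $r$-worlds. In a stable world $K_T$ is bounded, so $\mathbb EE_T/T\to0$. By Markov's inequality, the strict majority of $M_1,\ldots,M_T$ exists and is correct with probability tending to 1. Thus $q$ is learnable. □

## Appendix 3: Construction: margin ⇒ tracking

### Auditing a block

Fix integers $\ell\ge2$ and $j\ge0$, and set

$$\sigma=2^{-j},\qquad w_j=2^{19}\,16^j(\ell+j).$$

Let $I$ be a block of $w_j$ consecutive times, and let $I^\circ$ be $I$ without its endpoints. Write $Y_s=\Phi(X_s)$ and $\mu_s=\mu(P_s)$, where $X_s$ is the observation at time $s$. Define

$$U_s=\langle Y_{s-1},Y_s\rangle+\langle Y_s,Y_{s+1}\rangle-\langle Y_{s-1},Y_{s+1}\rangle.$$

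By independence,

$$\mathbb EU_s=\|\mu_s\|^2-\langle\mu_{s-1}-\mu_s,\ \mu_{s+1}-\mu_s\rangle. \tag{1}$$

In a 2-world, the last term is always zero. This is our only use of replication.

Let $\hat m$ and $\hat u$ be the averages of $Y_s$ and $U_s$ over $I^\circ$, and let $\hat v=\hat u-\|\hat m\|^2$. These depend only on observations in $I$. The block *passes* if $\hat v\le\sigma^2/4$. Its *ball* is

$$B=\{P\in\mathbf F:\|\mu(P)-\hat m\|<2\sigma\}.$$

The block is *good* if both $\|\hat m-\mathbb E\hat m\|$ and $|\hat u-\mathbb E\hat u|$ are at most $\sigma^2/16$, and *bad* otherwise.

**Lemma 2** *(i) In any world, the block is bad with probability at most $e^{-14(\ell+j)}$.*

*(ii) A good block inside a regime with model $P$ passes, and has $\|\hat m-\mu(P)\|\le\sigma^2/16$.*

*(iii) In a 2-world, if a good block passes, then $P_s\in B$ for at least three quarters of the times $s\in I$.*

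*Proof* Put $n=w_j-2\ge w_j/2$ and $y=\sigma^2/16$, so that $y^2w_j=2^{11}(\ell+j)$. Altering one observation alters $\hat u$ by at most $6/n$. Hence $|\hat u-\mathbb E\hat u|>y$ with probability at most $2e^{-y^2w_j/72}$.

The quantity $\|\hat m-\mathbb E\hat m\|$ has expectation at most $n^{-1/2}\le y/2$, and each of its $n$ arguments alters it by at most $1/n$. It exceeds $y$ with probability at most $e^{-y^2w_j/4}$. The two bounds sum to at most $3e^{-28(\ell+j)}$, which proves (i).

Let $v=\mathbb E\hat u-\|\mathbb E\hat m\|^2$. On a good block, $|\hat v-v|\le3\sigma^2/16$. Within a regime, $v=0$ and $\mathbb E\hat m=\mu(P)$, which proves (ii).

In a 2-world, (1) gives

$$v=\frac1n\sum_{s\in I^\circ}\|\mu_s-\mathbb E\hat m\|^2.$$

If a good block passes, then $v\le7\sigma^2/16$. If $P_s\notin B$, then $\|\mu_s-\mathbb E\hat m\|\ge31\sigma/16$. This can hold for at most a fraction $112/961<1/8$ of $I^\circ$. Since $7(w_j-2)/8\ge3w_j/4$, (iii) follows. □

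### Refining at a fixed confidence level

We now define a method $A^\ell$. For each $j$, partition the times into consecutive blocks of length $w_j$. For $t\ge w_j$, let $I_j(t)$ be the last of these to be completed by time $t$. Then $I_j(t)\subset(t-2w_j,t]$. Write $\hat m_j$ and $B_j$ for its estimate and ball. If $B_j$ is nonempty, let $a_j$ be the least answer given by a model of least rank in $B_j$.

Let $J$ be the largest integer such that, for every $j\le J$:

- the block $I_j(t)$ exists and passes;
- its ball $B_j$ is nonempty; and
- if $j\ge1$, then $\|\hat m_j-\hat m_{j-1}\|\le2^{-j}$.

The method outputs $a_J$, or "?" if there is no such $J\ge0$. It is measurable because, for each rank and answer, the centers whose ball contains a model with that rank and answer form an open set.

Call $t$ *noisy* for $A^\ell$ if some $I_j(t)$ is bad. Let $E^\ell_T$ count the errors of $A^\ell$.

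**Lemma 3** *In every 2-world there is a random variable $Z_\ell\ge0$, with $\mathbb EZ_\ell\le Ce^{-\ell}$, such that*

$$E_T^\ell\le C\ell K_T+e^{-3\ell}T+Z_\ell\qquad\text{for all }T. \tag{2}$$

*Each time is noisy with probability at most $e^{-3\ell}$. If $P_t=P$ for all $t>n_0$, then $A^\ell$ is correct at every non-noisy time $t>4n_0+C\ell\kappa(P)$.*

*Proof* Write $k(s)$ for the rank of $P_s$. Call $s$ *early* if it is among the first $2w_{k(s)+3}$ times of its regime. Call it *late* if its regime is finite and it is among the last $2w_{k(s)+3}$. Since $2^{k(s)}<2/\gamma(P_s)$, we have

$$2w_{k(s)+3}\le C\ell\kappa(P_s). \tag{3}$$

*Locating the errors.* Suppose that $A^\ell$ errs at a time $t$ that is neither noisy nor early, and put $k=k(t)$. The blocks $I_0(t),\ldots,I_{k+3}(t)$ lie in the current regime. By Lemma 2(ii), they pass, their balls contain $P_t$, and their consecutive estimates differ by at most $5\cdot4^{-j}/16\le2^{-j}$. Thus $J\ge k+3$.

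A model of least rank in $B_{k+3}$ has rank at most $k$. Both it and $P_t$ therefore have margin at least $2^{-k}$, while their distance is less than $2^{-k-1}$. It follows that $a_{k+3}=q(P_t)$.

Since $a_J$ is wrong, $a_j\ne a_{j-1}$ for some $j$ with $k+4\le j\le J$. The two models that supply these answers are less than

$$2\cdot2^{-j}+2^{-j}+4\cdot2^{-j}<2^{3-j}$$

apart. One of them must have margin below $2^{3-j}$, and so rank at least $j-2$. Let $i\in\{j-1,j\}$ be the index of its ball. It has least rank there, so *every* model in $B_i$ has rank at least $j-2\ge\max\{k+2,i-2\}$.

By Lemma 2(iii), at least three quarters of the times $s\in I_i(t)$ satisfy $k(s)\ge\max\{k+2,i-2\}$. Such a time is not in the current regime, so its regime ends before $t$. Moreover $t-s<2w_i\le2w_{k(s)+3}$, so $s$ is late. Now consider the interval from the start of $I_i(t)$ to $t$. It has length less than $2w_i$, which proves:

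> (∗) There is an interval ending at $t$ in which at least $3/8$ of the times are late times of regimes that ended before $t$.

*Counting these errors.* By (3), at most $C\ell K_T$ times up to $T$ are early. The same bound holds for the late times of regimes that end before $T$.

Take the largest $t\le T$ satisfying (∗), together with its interval. Then take the largest such time to the left of that interval, and continue. The resulting intervals are disjoint and cover all times up to $T$ that satisfy (∗). Their total length is at most $8/3$ times the number of late times just counted. Hence there are at most $C\ell K_T$ errors at non-noisy times.

If the model is constant after $n_0$, then all late times are at most $n_0$, and (∗) forces $t\le4n_0$. Together with (3), this proves the last assertion of the lemma.

*Counting noisy times.* Put $x_j=e^{-7(\ell+j)}$. The blocks of length $w_j$ are bad independently, each with probability at most $x_j^2$. So a given time is noisy with probability at most $\sum_jx_j^2\le e^{-3\ell}$.

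Fix $j$. Let $b_h$ be the index of the $h$th bad block, or $\infty$ if there is none, and let $V_j=\#\{h\ge1:b_h<h/x_j\}$. Then

$$\Pr(b_h<h/x_j)\le\binom{\lfloor h/x_j\rfloor}{h}x_j^{2h}\le(ex_j)^h,$$

so $\mathbb EV_j\le6x_j$. Among the first $b$ blocks, at most $x_jb+V_j$ are bad, since $b_h\le b$ and $h>x_jb$ together imply $b_h<h/x_j$.

Each block serves as $I_j(t)$ for $w_j$ values of $t$, and at most $T/w_j$ blocks are complete by time $T$. The number of noisy times up to $T$ is therefore at most

$$\sum_j(x_jT+w_jV_j)\le e^{-3\ell}T+Z_\ell,\qquad\text{where } Z_\ell=\sum_jw_jV_j.$$

Finally, $\mathbb EZ_\ell\le6\sum_jw_jx_j\le Ce^{-\ell}$. □

### Calibrating the confidence level

Run $A^\ell$ for every $\ell\in\Lambda=\{2,4,8,\ldots\}$, and give each a counter $D_\ell$ that starts at zero. At time $t$, let $\ell_t$ be the least $\ell\in\Lambda$ with

$$D_\ell(t-1)+1>e^{-\ell}t.$$

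Every $\ell>\log t$ qualifies, so $\ell_t$ exists. The final method $M$ outputs the answer of $A^{\ell_t}$. It then adds one to $D_\ell$ for each $\ell<\ell_t$ such that $A^\ell$ gave a different output. By construction, and because a disagreement requires an error by at least one party,

$$D_\ell(t)\le e^{-\ell}t\qquad\text{and}\qquad D_\ell(t)\le E_t^\ell+E_t. \tag{4}$$

*Proof of Theorem 1* Fix $T$ and write $K=K_T$. Let $\ell^*$ be the least member of $\Lambda$ with $e^{-\ell^*}T\le K$. Then $\ell^*\le2\log(eT/K)$.

If $M$ errs when $\ell_t\ge\ell^*$, then either $A^{\ell^*}$ errs or $D_{\ell^*}$ increases. By (2) and (4), there are at most $C\ell^*K+2K+Z_{\ell^*}$ such errors.

Now let $\ell<\ell^*$ be a level that is used by time $T$, and let $\tau\le T$ be the last time it is used. The errors made while using it number at most $E^\ell_\tau$. The selection rule and (4) give $e^{-\ell}\tau<E_\tau^\ell+E_T+1$. Substituting this in (2) yields

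$$E_\tau^\ell\le C\ell K+Z_\ell+e^{-2\ell}(E^\ell_\tau+E_T+1),$$

and hence

$$E_\tau^\ell\le2C\ell K+2Z_\ell+2e^{-2\ell}(E_T+1).$$

The members of $\Lambda$ below $\ell^*$ sum to less than $\ell^*$, and $\sum_{\ell\in\Lambda}2e^{-2\ell}<1/2$. Adding all the contributions gives

$$E_T\le C\ell^*K+2\sum_{\ell\in\Lambda}Z_\ell+\tfrac12(E_T+1).$$

This proves the bound with $Z=4\sum_{\ell\in\Lambda}Z_\ell$, which does not depend on $T$ and has expectation at most $C$.

Suppose next that there are finitely many changes. Then $K_t$ is bounded, so almost surely $E_t=O(\log t)$. By (2) and (4), almost surely and uniformly over $\ell\le\frac12\log t$,

$$D_\ell(t-1)+1\le e^{-3\ell}t+O(\log t).$$

For these levels, $(e^{-\ell}-e^{-3\ell})t\ge\sqrt t/2$. So eventually none of them is selected, and $\frac12\log t<\ell_t\le2\log t$.

At most two members of $\Lambda$ lie in this range, and $t$ is noisy for each with probability at most $t^{-3/2}$. By the Borel–Cantelli lemma, almost surely all large $t$ are non-noisy for $A^{\ell_t}$. Since $\ell_t\le2\log t$, the last assertion of Lemma 3 shows that $M$ is eventually always correct. □

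## Appendix 4: Lemma: imitation ⇒ ¬ tracking

A world specified only up to time $T$ is understood to continue with its last model forever. A *random world* is drawn before any data are generated.

**Lemma 4** *Suppose that $(M,\kappa)$ tracks $q$ in $r$-worlds, and let $\epsilon\le1$ correspond to $\eta=1/8$. Let $R\in\mathbf F$ and $T\ge\kappa(R)/\epsilon$. Then no random $r$-world has all three of the following properties:*

*(i) the law of its first $T$ observations is within $1/8$ of $R^T$ in total variation;*

*(ii) $K_T\le\epsilon T$ on an event of probability at least $7/8$;*

*(iii) the expected number of times $t\le T$ with $q(P_t)=q(R)$ is at most $T/4$.*

*The same holds for tracking in reactive $r$-worlds, with (ii) required almost surely.*

*Proof* In the stable world with model $R$, the method outputs $q(R)$ at least $7T/8$ times in expectation. By (i), it does so at least $3T/4$ times in the other world. Then (iii) gives $\mathbb EE_T\ge T/2$. But (ii) and the definition of tracking give $\mathbb EE_T\le T/8+T/8$. □

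In the impossibility arguments below, we suppose that $(M,\kappa)$ tracks the question and take $\epsilon$ from Lemma 4.

*Proof of Theorem 3(a)* Fix $P\in\mathbf F$ and $0<\alpha<\epsilon/(16(1+\kappa(P)))$. Suppose that $R=(1-\alpha)P+\alpha S$ belongs to $\mathbf F$, where $S$ is a finite mixture of members of $\mathbf F$. We claim that $q(R)=q(P)$.

Independently at each time, use $P$ with probability $1-\alpha$, and otherwise draw a model according to the mixture $S$. The data have law $R^T$. If $N$ of the first $T$ times are of the second kind, then $K_T\le N+(N+1)\kappa(P)$. Markov's inequality gives (ii) for large $T$. If $q(R)\ne q(P)$, then (iii) also holds, which contradicts Lemma 4. This proves the claim.

If $\mathbf F$ is convex, the claim makes $q$ locally constant on every line segment in $\mathbf F$, and so constant. If $\mathcal X$ is finite and $P$ is in the relative interior of the convex hull of $\mathbf F$, then $S=P+(R-P)/\alpha$ lies in that hull for all $R\in\mathbf F$ sufficiently near $P$. So $q$ is constant near $P$.

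Conversely, let $\mathcal X$ be finite and $q$ locally constant. Use the indicators of points as the instrument. Choose $\gamma(P)\in(0,1]$ so that all models at distance less than $\gamma(P)$ from $P$ have the answer $q(P)$. Redefine $A^\ell$ to use the first nonempty ball $B_j$ on which $q$ is constant, and to output "?" if there is none.

Suppose that $t$ is neither noisy nor early, and that $P_t$ has rank $k$. By Lemma 2(ii), all of $B_0,\ldots,B_{k+3}$ contain $P_t$, and $q$ is constant on the last. So the output is correct. The counts of early and noisy times did not use replication, so (2) holds in every world. The calibration argument then gives the bound of Theorem 1 in every world. □

*Proof of Theorem 3(b)* Let the outcomes be $\pm1$, and write $Q_u$ for the coin with mean $u$. Put $\theta=1/(32r^2)$. Take a small $\delta>0$ with $\delta\le1/(40r)$, and set $\beta=\delta\theta/4$.

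We construct a reactive world that uses $Q_0$ except during *excursions*. An excursion uses either $Q_\theta$ or $Q_{-\theta}$ for $r$ tosses, and may be extended by one more. It can begin only after $r$ consecutive fair tosses, so all regimes have length at least $r$. We choose the probabilities of beginning and extending excursions inductively, as functions of the earlier observations, so that conditional on those observations:

1. at each $t>r$, an excursion of each sign begins with probability exactly $\delta$;
2. at each $t>2r$, the mean of $X_t$ is exactly $\beta$.

To see that this is possible, consider the event that an excursion of a given sign began at time $s>r$. All coins in use have mean in $[-\theta,\theta]$. By Bayes' rule, each observation from time $s$ onward multiplies the conditional probability of this event by a factor between $(1-\theta)/(1+\theta)$ and its reciprocal, and so between $e^{-3\theta}$ and $e^{3\theta}$. That probability thus stays within $4r\theta\delta$ of $\delta$ for $r$ observations, and below $2\delta$ for $2r$ observations.

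An excursion is forbidden at time $t>r$ only if one began in the preceding $2r$ times. This has conditional probability at most $8r\delta\le1/5$, which leaves enough probability to satisfy condition 1.

The excursions that began at times $t-r+1,\ldots,t$ must be active at $t$. Pairing opposite signs shows that they contribute at most $r\cdot8r\theta\delta\cdot\theta=\delta\theta/4$, in absolute value, to the conditional mean of $X_t$. When $t>2r$, the excursions of either sign that began at $t-r$ have conditional probability at least $\delta/2$. Extending them with suitable probabilities adds any desired amount in $[-\delta\theta/2,\delta\theta/2]$. So condition 2 can be satisfied.

For $t\le2r$, the conditional mean is within $\delta\theta/2$ of $\beta$. After that it equals $\beta$. A step-by-step coupling shows that, for every $T$, the law of the data is within $\delta$ of $Q_\beta^T$.

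The expected number of excursions by time $T$ is at most $2\delta T$. Modify the world by suppressing all excursions after the first $\lfloor20\delta T\rfloor$. This changes the first $T$ observations with probability at most $1/10$, so (i) holds with $R=Q_\beta$. In the modified world, the coin is biased at most $20\delta T(r+1)$ times, and surely

$$K_T\le20\delta T\,(r+1+\kappa(Q_0))+\kappa(Q_0).$$

Choosing first $\delta$ small and then $T$ large contradicts Lemma 4. □

*Proof of Theorem 3(c)* Let $\lambda$ be the fair-coin measure on $\Omega=\{0,1\}^{\mathbb N}$, and let $\mathcal X=\Omega^{\mathbb N}$. Identify $\{0,1\}^d$ with the field of order $2^d$. For a polynomial $p$ over this field, let $S_{d,p}\subset\Omega$ contain the sequences whose second $d$ bits are the value of $p$ at their first $d$ bits. Let $\lambda_{d,p}$ be $\lambda$ conditioned on $S_{d,p}$.

Take a sequence $\mathbf d=(d_k)$ with $d_k\ge k$, and a sequence $\mathbf p=(p_k)$ in which $p_k$ has degree less than $k$ over the field of order $2^{d_k}$. The models with answer 0 are the products $P_{\mathbf d,\mathbf p}=\bigotimes_{k\ge1}\lambda_{d_k,p_k}$. The models with answer 1 are obtained from these by replacing all factors from some index onward by $\lambda$.

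Consider the method that outputs 1 when, for some $k$, the $k$th components of the observations do not all lie in a single $S_{d,p}$ with $d\ge k$ and $\deg p<k$. Otherwise it outputs 0. It is almost surely correct under every model with answer 0. If the $k$th factor is $\lambda$, it errs on $n$ observations with probability at most $\sum_{d\ge k}2^{dk-dn}$, which tends to zero. So the two classes are disjoint and the question is learnable.

Suppose that it is $r$-trackable. For each $\mathbf d$, draw the polynomials independently and uniformly. Let $m(\mathbf d)$ be the least $m$ for which $\{\mathbf p:\kappa(P_{\mathbf d,\mathbf p})\le m\}$ has outer probability greater than $1-\epsilon/32$, and call this set $G_{\mathbf d}$. Such an $m$ exists because outer measure is continuous along increasing unions. We extend the law of $\mathbf p$ so that $G_{\mathbf d}$ is measurable and has its outer probability.[1]

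The possible sequences $\mathbf d$ form a completely metrizable space in the product topology. By Baire's theorem, some set $\{\mathbf d:m(\mathbf d)=m\}$ is dense in a cylinder that fixes $d_1,\ldots,d_{k-1}$. By shrinking the cylinder, we may assume $k\ge\max\{r,32m/\epsilon\}$.

There are finitely many choices of $p_1,\ldots,p_{k-1}$. Each determines a model $R$ with answer 1 whose factors from the $k$th onward are $\lambda$. Choose a multiple $T$ of $k$ with $T\ge\kappa(R)/\epsilon$ for all these models. By density, and because $d_i\ge i$, the cylinder contains some $\mathbf d$ with

$$m(\mathbf d)=m\qquad\text{and}\qquad\sum_{i\ge k}2^{-d_i}\le\frac1{8kT}.$$

By averaging, fix $p_1,\ldots,p_{k-1}$ so that $G_{\mathbf d}$ has conditional probability greater than $1-\epsilon/32$. Let $R$ be the corresponding model.

Form a random world by redrawing $(p_i)_{i\ge k}$ independently every $k$ observations. The correct answer is always 0, so (iii) holds. Within a stretch of $k$ observations, the arguments at which $p_i$ is evaluated are distinct except with probability at most $k^22^{-d_i}$. For $i\ge k$, the values of $p_i$ at $k$ distinct arguments are independent and uniform, by polynomial interpolation. The law of the data is therefore within $(T/k)k^2\sum_{i\ge k}2^{-d_i}\le1/8$ of $R^T$, which is (i).

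Finally, a stretch contributes at most $m$ to $K_T$ if $\mathbf p\in G_{\mathbf d}$, and at most $k$ otherwise. The sum of these bounds has expectation at most $(m/k+\epsilon/32)T\le\epsilon T/16$. Markov's inequality gives (ii), contradicting Lemma 4. □

[1] If $\pi$ is the original law and $\hat G$ is a measurable hull of $G$, the usual extension assigns probability $\pi(A\cap\hat G)+\pi(B\setminus\hat G)$ to $(A\cap G)\cup(B\setminus G)$, for Borel $A$ and $B$. This step is unnecessary if $\kappa$ is measurable.

## Appendix 5: The price of tracking

Part (a) below uses the familiar change-of-measure argument from sequential detection (Lorden 1971; Lai 1998).

*Proof of Theorem 4(a)* Put

$$\Delta=\mathrm{KL}(Q\|P),\qquad L=\left\lceil\frac{3\max\{\kappa(P),\kappa(Q)\}}{\epsilon}\right\rceil,\qquad d=\left\lfloor\frac{\log L}{4\Delta+4}\right\rfloor,\qquad N=\lfloor L/d\rfloor-2.$$

For small $\epsilon$, we have $d\ge r$ and $\log(N/d)\ge2(d\Delta+\log2)$.

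Build the world in stretches of length $L$. Having fixed the earlier stretches, tentatively use $P$ throughout the next one. If the method makes at least $d$ expected errors there, keep this choice.

Otherwise, mark $N$ disjoint slots of length $d$ in the stretch, leaving at least $d$ times free at each end. For one of these slots, the event that the method outputs something other than $q(P)$ during the slot has probability less than $d/N$. Use $Q$ in that slot, and let $p$ be the new probability of the event. The new law of the data has relative entropy $d\Delta$ with respect to the old. The data-processing inequality gives

$$p\log(N/d)-\log2\le d\Delta,$$

so $p\le1/2$. With probability at least $1/2$, the method is then wrong throughout the slot.

In either case the stretch contributes at least $d/2$ expected errors, and at most $\epsilon L$ to $K_T$. For every multiple $T$ of $L$, we therefore have $K_T\le\epsilon T$ and $\mathbb EE_T\ge Td/(2L)\ge cT\epsilon\log(1/\epsilon)$. □

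*Proof of Theorem 4(b)* Let $\mathbf F$ consist of the coins $Q_u$ with $u\in[-\frac12,\frac12]$. Let $\Gamma$ be the middle-thirds Cantor set built on this interval, and ask whether $u\in\Gamma$. The instrument $g_i(x)=(1+x)/2$ gives $\rho(Q_u,Q_{u'})=|u-u'|/2$. A margin is obtained by setting $\gamma(Q_u)=1$ on $\Gamma$, and $\gamma(Q_u)=\mathrm{dist}(u,\Gamma)/2$ elsewhere.

Let $(M,\kappa)$ track this question in $r$-worlds, and take $\epsilon$ from Lemma 4. By Baire's theorem, there are an integer $m$ and an open interval $O$ meeting $\Gamma$ such that $G=\{u\in\Gamma:\kappa(Q_u)\le m\}$ is dense in $\Gamma\cap O$. Put $L=\max\{r,\lceil m/\epsilon\rceil\}$.

The interval $O$ contains arbitrarily short gaps of $\Gamma$, together with their endpoints. Take one with midpoint $u$ and half-length $\delta$, and let $R=Q_u$, so that $\gamma(R)=\delta/2$. Choose a point of $G$ on each side of $u$, within distance $2\delta$. Let $\theta$ be a random choice between these two points with mean $u$.

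Form a random world that uses $Q_\theta$ and redraws $\theta$ independently every $L$ tosses. If $T$ is a multiple of $L$, then conditions (ii) and (iii) of Lemma 4 hold.

Let $\theta'$ be an independent copy of $\theta$, and put $\zeta=(\theta-u)(\theta'-u)/(1-u^2)$. Then $\mathbb E\zeta=0$, $|\zeta|\le6\delta^2$, and

$$\sum_{x=\pm1}\frac{Q_\theta(x)Q_{\theta'}(x)}{R(x)}=1+\zeta.$$

By Hoeffding's lemma, the $\chi^2$-divergence of the law of the data from $R^T$ satisfies

$$1+\chi^2=\big(\mathbb E(1+\zeta)^L\big)^{T/L}\le\big(\mathbb Ee^{L\zeta}\big)^{T/L}\le\exp(18LT\delta^4).$$

Let $T$ be the largest multiple of $L$ not exceeding $1/(360L\delta^4)$. Then $\chi^2\le1/16$. Total variation is at most $\frac12\sqrt{\chi^2}$, so (i) holds as well. Lemma 4 now forces $\kappa(R)>\epsilon T$. For all sufficiently small $\delta$, this gives

$$\kappa(R)\ge\frac{\epsilon}{720L\delta^4}=c\,\gamma(R)^{-4},$$

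where $c>0$ does not depend on the gap. □
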